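# LP RELAXATIONS WITH A MISSING BOUND CONSTRAINT: UNCOMPUTABLE LIMITS AND UNDECIDABLE CONVERGENCE

Claude

*Autonomous unpublished manuscript*

We study the LP relaxations formed from products of the constraints of a polynomial program, when some variable lacks an explicit linear bound. Consider the minimization of $x$ on $[-1,1]$, with the interval described by rational polynomial inequalities. As the description varies, the finite limits of the LP bounds are exactly the left-computable reals not exceeding $-1$. Convergence to the optimum can be slower than any prescribed computable rate. Deciding finite convergence is $\Sigma^0_1$-complete, and deciding convergence to the optimum is $\Pi^0_2$-complete. The same holds for linear objectives under linear and convex quadratic constraints, with a compact feasible set and a Slater point. In the instances behind these results, the first SDP relaxation is exact.

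**1. Introduction.** Two families of convex relaxations are widely used for the polynomial program

$$\mathbb P:\qquad p^*:=\min_{x\in\mathbb R^n}\{f(x)\mid g_i(x)\ge 0,\ i=1,\dots,m\},\tag{1.1}$$

whose feasible set $\mathbb K$ we assume nonempty and compact. One consists of the semidefinite programming (SDP) relaxations of Lasserre (2001). The other goes back to Sherali and Adams (1990) and Sherali and Tuncbilek (1992). Its member of order $\delta$ is the linear program (LP) obtained by linearizing the inequalities $g^\alpha:=g_1^{\alpha_1}\cdots g_m^{\alpha_m}\ge0$ for $|\alpha|\le\delta$. By LP duality, its value is

$$\rho_\delta=\max\{\rho\mid f-\rho\in H_\delta\},\qquad H_\delta:=\Big\{\sum_{|\alpha|\le\delta}\lambda_\alpha g^\alpha\ \Big|\ \lambda_\alpha\ge0\Big\},\tag{1.2}$$

with $\max\emptyset=-\infty$. Put $H:=\bigcup_\delta H_\delta$ and $\rho_\infty:=\lim_\delta\rho_\delta$. We say that the hierarchy *converges* if $\rho_\infty=p^*$. It is *exact* if $\rho_\delta=p^*$ for some $\delta$, that is, if $f-p^*\in H$.

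Lasserre (2002) compared the two families. He deduced from a theorem of Handelman (1988) that the LP hierarchy converges when the constraints are linear and define a polytope with interior. His Example 3.4, a univariate problem without bound constraints, has $\rho_\infty<p^*$.

By a theorem of Krivine (1964), convergence holds whenever the constraints include a lower and an upper linear bound on every variable; see also Lasserre (2005). Rates are known for such hierarchies (de Klerk and Laurent 2010, Heijmans-Kuryatnikova et al. 2026). It is then natural to ask what survives in the setting of Example 3.4. Is there a formula for $\rho_\infty$, a test for convergence, or a rate that holds whenever convergence does?

We show that no effective answer exists to any of these questions. Call a real number *left-computable* if it is the limit of a computable nondecreasing sequence of rationals. Some such numbers are not computable (Specker 1949). For the problem of minimizing $x$ on $\mathbb K=[-1,1]$, with varying constraints $g_i\in\mathbb Q[x]$, we prove the following.

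(a) The finite values of $\rho_\infty$ are exactly the left-computable reals $\le-1$.

(b) For every computable sequence of positive rationals $\epsilon_\delta\downarrow0$, there is a convergent instance with $p^*-\rho_\delta\ge\epsilon_\delta$ for all $\delta$.

(c) Exactness is $\Sigma_1^0$-complete, like the halting problem. Convergence is $\Pi_2^0$-complete, so it is undecidable even with an oracle for the halting problem.

Statement (c) also holds for quintic objectives and one *fixed* description of $[-1,1]$, which contains the bound $1+x\ge0$ and lacks only $1-x\ge 0$. In §3 we prove (a)–(c) for convex quadratically constrained programs with a linear objective. By the results just recalled, a bound constraint has to be missing, and the degree of the constraints cannot be lowered from two to one.

The proof makes the exponents $\alpha$ in (1.2) act as the unknowns of a Diophantine equation. Hilbert's tenth problem has long been applied to integer programming (Jeroslow 1973). The closest result we know is the $\Sigma^0_1$-completeness of the truncated moment problem on $\mathbb Z^d$ (arXiv:2612.27057). Our Lemma 2.5 also concerns moments of measures on lattice points, but it does not use that result, and it must control an optimal value exactly. Narendran (1996) proved that linear equations over polynomials with nonnegative *integer* coefficients are undecidable, whereas the multipliers in (1.2) are real. For the SDP hierarchy, Vargas (2024) proved that deciding finite convergence is NP-hard, and Henrion and Safey El Din (2026) obtained a tight inverse-quadratic rate in one variable, in contrast with (b). Our elimination of unwanted products is a form of facial reduction (Borwein and Wolkowicz 1981).

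**2. Minimization on an interval.** Let $N\ge4$ be even. An *$N$-description* of $[-1,1]$ consists of the constraints

$$1+x^j\ge0,\qquad 1-x^j\ge0,\qquad N\le j<2N,\tag{2.1}$$

together with finitely many constraints of degree at most $2N$ that hold on $[-1,1]$. All coefficients are rational.

**2.1. SDP relaxations.** The first SDP relaxation defined for an $N$-description has order $N$. It is exact if $f-p^*=\sigma+\sum_i\sigma_ig_i$, with sums of squares $\sigma,\sigma_i$ and all terms of degree at most $2N$.

PROPOSITION 2.1. *For every $N$-description and every objective of degree at most $N$, the first SDP relaxation is exact.*

PROOF. By the Markov–Lukács theorem (see Powers and Reznick 2000), $f-p^*=\sigma_1+(1-x^2)\sigma_2$, where $\sigma_1,\sigma_2$ are sums of squares of degrees at most $N$ and $N-2$. The polynomial $\sigma_0:=1-x^2-\frac2N(1-x^N)$ is nonnegative on $\mathbb R$ by Bernoulli's inequality, so it is a sum of squares. Hence

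$$f-p^*=(\sigma_1+\sigma_0\sigma_2)+\tfrac2N\sigma_2\,(1-x^N)$$

is a representation of the required kind. □

**2.2. LP relaxations.** For $d\ge2$, let

$$\mathcal F_d:=\{f\in\mathbb R[x]\mid \deg f\le d,\ f'(0)=1,\ f''(0)=0\}.$$

On this affine space of objectives, the limit of the LP bounds can be prescribed almost at will.

THEOREM 2.2. *Let $d\ge2$ and $R\ge1$ be integers. Let $e_1,e_2,\ldots\in\mathcal F_d$ be a computable sequence of polynomials with rational coefficients in $[-R,R]$ and with $e_k(0)\ge1/R$. For $f\in\mathcal F_d$ put*

$$\gamma_\delta(f):=\sup\{\rho\mid f-\rho\in\operatorname{conv}\{e_1,\dots,e_\delta\}\},\qquad\gamma(f):=\sup_\delta\gamma_\delta(f).$$

*From $d$, $R$ and a program for the sequence, one can compute an $N$-description, with $N>d$, such that for every objective $f\in\mathcal F_d$:*

(a) *$\rho_\delta\le\gamma_\delta(f)$ for all $\delta\ge1$;*

(b) *$\rho_\infty=\min\{p^*,\gamma(f)\}$;*

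(c) *exactness implies $\gamma(f)>p^*$, and the converse holds if $f'>0$ on $[-1,1]$.*

We use two classical results.

*Representation theorem* (Krivine 1964; see Marshall 2008, Theorem 5.4.4). Let $A$ be a commutative $\mathbb R$-algebra. Let $T\subseteq A$ contain $\mathbb R_+$ and be closed under sums and products. Suppose that for each $a\in A$ there is a constant $C$ with $C+a\in T$. If $\chi(a)>0$ for every homomorphism $\chi:A\to\mathbb R$ that is nonnegative on $T$, then $a\in T$.

*Davis–Putnam–Robinson–Matiyasevich (DPRM) theorem* (see Matiyasevich 1993). From a program enumerating a set $Z\subseteq\mathbb N^s$, one can compute an integer polynomial $Q$ such that $z\in Z$ if and only if $Q(z,u)=0$ for some tuple $u$ of nonnegative integers.

Our first lemma reduces membership in $H$ to membership modulo an ideal. We state it in $n$ variables for use in §3.

LEMMA 2.3. *Suppose that $0\in\mathbb K$. Let $I$ be an ideal of polynomials vanishing at $0$, and put $A:=\mathbb R+I$. Assume that*

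(i) *for each $a\in I$ there is a constant $C$ with $C+a\in H$;*

(ii) *every point at which all elements of $H\cap A$ are nonnegative lies in $\mathbb K$;*

(iii) *some $\phi\in H\cap(1+I)$ satisfies $\phi<1$ on $\mathbb K\setminus\{0\}$.*

*Then every element of $A$ that is positive on $\mathbb K$ lies in $H$. Moreover, if $F>0$ on $\mathbb K$ and $F-\epsilon\in H+I$ for some $\epsilon>0$, then $F\in H$.*

PROOF. Let $\chi:A\to\mathbb R$ be a homomorphism that is nonnegative on $H\cap A$. If $\chi(I)=0$, then $\chi$ is evaluation at $0$. Otherwise, choose $u\in I$ with $\chi(u)\ne0$. Since $\chi(pu)\chi(p'u)=\chi(pp'u)\chi(u)$, the map $p\mapsto\chi(pu)/\chi(u)$ is a homomorphism on the polynomial ring that extends $\chi$. It is evaluation at a point, and this point lies in $\mathbb K$ by (ii). The first assertion now follows from (i) and the representation theorem.

For the second, take $\sigma\in H$ with $F-\epsilon-\sigma\in I$, and put

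$$a_k:=F-\phi^k\sigma\in\epsilon+I.\tag{2.2}$$

On $\mathbb K$ the sequence $a_k$ is nondecreasing. We have $a_k(0)=\epsilon$, and $a_k(x)\to F(x)>0$ for $x\ne0$. The open sets $\{x\in\mathbb K\mid a_k(x)>0\}$ therefore increase and cover $\mathbb K$. By compactness, some $a_k$ is positive on $\mathbb K$. Then $a_k\in H$, and so $F=a_k+\phi^k\sigma\in H$. □

The lemma applies with $I=(x^N)$ to every description of $[-1,1]$ that contains (2.1), for any $N\ge2$. Condition (ii) is clear, and (iii) holds with $\phi=(1-x^N)(1+x^N)$. For (i), the identity

$$2(1\pm ab)=(1+a)(1\pm b)+(1-a)(1\mp b)$$

shows inductively that $1\pm x^j\in H$ for all $j\ge N$.

EXAMPLE 2.4. A small case shows how the integrality of the exponents enters the limit. Take the constraints $1+x\ge0$ and $1\pm x^j\ge0$ for $j=3,4,5$. Let $f=x+\theta x^2$ with $\theta\ge1/2$, so that $p^*=-1/(4\theta)$. Modulo $x^3$, a certificate reads

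$$f-\rho\equiv\sum_{k\ge0}\mu_k(1+x)^k,\qquad\mu_k\ge0.$$

Thus the numbers $k\mu_k$ form a probability distribution on the positive integers with mean $2\theta+1$, and $-\rho-\mu_0$ is the mean of $1/k$. The least possible mean of $1/k$ is $\psi(2\theta+1)$, where $\psi$ is the piecewise linear interpolant of $1/k$ at the positive integers. Since $\psi(2\theta+1)\ge1/(4\theta)$, Lemma 2.3 gives $\rho_\infty=-\psi(2\theta+1)$. This function of $\theta$ has infinitely many kinks, so it is not semialgebraic.

The next lemma replaces the positive integers of this example by the solutions of a Diophantine equation. For a finite list $\mathcal G$ of polynomials, $H_\delta(\mathcal G)$ and $H(\mathcal G)$ denote the cones formed as in (1.2).

LEMMA 2.5. *From the data of Theorem 2.2, one can compute an even $N\ge2d$ and a finite list $\mathcal G\subset\mathbb Q[x]$ of polynomials of degree less than $N$, all with positive constant term, such that the following hold for every $F\in\mathcal F_d$.*

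(i) *If $F\in H_\delta(\mathcal G)+(x^N)$, then $F-\epsilon\in\operatorname{conv}\{e_1,\dots,e_\delta\}$ for some $\epsilon>0$.*

(ii) *If $F-\epsilon\in\operatorname{conv}\{e_1,e_2,\dots\}$ for some $\epsilon>0$, then $F\in H(\mathcal G)+(x^N)$.*

PROOF. *The equation.* Let $J:=\{0\}\cup\{3,\dots,d\}$, and write $e_k=x+\sum_{j\in J}e_{kj}x^j$. By the DPRM theorem, compute $Q$ such that, for nonnegative integers $k$, $b$ and $a=(a_j)_{j\in J}$,

$$\exists u:\ Q(k,b,a,u)=0\iff k\ge1,\ b\ge1,\ a_j=b(R+e_{kj})\ \ (j\in J).$$

Introduce further unknowns $w$ and $v=(v_j)_{j\in J}$, and collect all unknowns in $\alpha=(k,b,a,u,w,v)\in\mathbb N^\nu$. Put

$$P:=w\Big(Q^2+\sum_{j\in J}(bv_j-wa_j)^2\Big),\qquad D:=\deg P\ge5,$$

$$W:=w^D,\qquad W_j:=v_jw^{D-1}-Rw^D.$$

These polynomials have degree $D$ and no constant term, and $P\ge0$ on $\mathbb N^\nu$. If $w=0$, then $W$ and all $W_j$ vanish. If $P(\alpha)=0$ and $w\ge1$, then

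$$k\ge1\quad\text{and}\quad W_j(\alpha)=e_{kj}W(\alpha)\quad(j\in J).\tag{2.3}$$

Let $\mathcal B:=\{\beta\in\mathbb N^\nu\mid1\le|\beta|\le D\}$. The functions $\binom\alpha\beta:=\prod_i\binom{\alpha_i}{\beta_i}$, $\beta\in\mathcal B$, form a basis of the polynomials in $\alpha$ of degree at most $D$ without constant term. For $y\in\mathbb R^{\mathcal B}$, let $L_y$ be the linear form sending $\binom\alpha\beta$ to $y_\beta$. Define the rational polytope

$$\Pi:=\big\{y\in[0,(2R)^D]^{\mathcal B}\ \big|\ L_y(P)=0,\ L_y(W)=1,\ L_y(W_0)\ge1/R\big\}.$$

*The list.* Put

$$\omega_i:=2d\big((D+1)^\nu+(D+1)^{i-1}\big)\quad(1\le i\le\nu),\qquad N:=2d(D+1)^{\nu+1}.$$

By uniqueness of expansions in base $D+1$, the numbers $\omega\cdot\beta$ with $|\beta|\le D$ are distinct and less than $N$. For $|\beta|>D$ we have $\omega\cdot\beta\ge N$. Hence the *counters* $c_i:=1+x^{\omega_i}$ satisfy

$$c^\alpha\equiv1+\sum_{\beta\in\mathcal B}\binom\alpha\beta x^{\omega\cdot\beta}\pmod{x^N}.\tag{2.4}$$

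For $y\in\Pi$ define the *selector*

$$s_y:=x+\sum_{j\in J}L_y(W_j)\,x^j-\sum_{\beta\in\mathcal B}y_\beta\,x^{\omega\cdot\beta}.\tag{2.5}$$

It is affine in $y$, and $s_y(0)\ge1/R$. Let $\mathcal G$ consist of the counters and of the selectors at the vertices of $\Pi$.

*Proof of* (i). Suppose that $F$ is congruent modulo $x^N$ to a combination, with positive weights, of products of at most $\delta$ elements of $\mathcal G$.

*Step 1.* Modulo $x^3$, a counter equals $1$, and a selector equals $x$ plus a positive constant. The coefficient of $x^2$ in a product is therefore nonnegative, and it is positive if the product has at least two selector factors. This coefficient vanishes in $F$. So every product that occurs has the form $c^\alpha$ or $s_yc^\alpha$.

*Step 2.* All exponents in $c^\alpha$ are multiples of $2d$. The only term of $s_y$ whose exponent is $1$ modulo $2d$ is $x$. Hence the coefficient of $x^{\omega_i+1}$ is $0$ in $c^\alpha$ and $\alpha_i$ in $s_yc^\alpha$. Since $d<\omega_i+1<N$, a product $s_yc^\alpha$ can occur only with $\alpha=0$.

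*Step 3.* The coefficient of $x$ shows that the weights of the selectors sum to $1$. Thus

$$F\equiv s_y+\sum_{|\alpha|\le\delta}\mu_\alpha c^\alpha\pmod{x^N}\tag{2.6}$$

for some $y\in\Pi$ and $\mu_\alpha\ge0$. Comparing coefficients of $x^{\omega\cdot\beta}$ gives $y_\beta=\sum_\alpha\mu_\alpha\binom\alpha\beta$. By the definition of $\Pi$,

$$\sum_\alpha\mu_\alpha P(\alpha)=0,\qquad\sum_\alpha\mu_\alpha W(\alpha)=1.$$

So $P(\alpha)=0$ whenever $\mu_\alpha>0$, and $\epsilon:=\sum_\alpha\mu_\alpha$ is positive. By (2.3), the terms of degree at most $d$ in (2.6) give

$$F=\epsilon+\sum_{\alpha:\ \mu_\alpha W(\alpha)>0}\mu_\alpha W(\alpha)\,e_{k(\alpha)},$$

where $k(\alpha)$ is the coordinate $k$ of $\alpha$. Since $1\le k(\alpha)\le|\alpha|\le\delta$, this proves (i).

*Proof of* (ii). Let $F=\epsilon+\sum_k\theta_ke_k$, where the sum is a finite convex combination. For each $k$ in it, choose $b,a,u$ with $Q(k,b,a,u)=0$. Then choose a multiple $w_k$ of $b$ that exceeds all entries of $(k,b,a,u)$ and satisfies $w_k^{-D}<\epsilon$. Put $v_j:=w_ka_j/b$. This gives a zero $\alpha^{(k)}$ of $P$ whose entries are all at most $2Rw_k$. Define

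$$y_\beta:=\sum_k\theta_kw_k^{-D}\binom{\alpha^{(k)}}\beta .$$

Then $0\le y_\beta\le(2R)^D$, $L_y(P)=0$, $L_y(W)=1$ and $L_y(W_j)=\sum_k\theta_ke_{kj}$. Hence $y\in\Pi$, and so $s_y\in H(\mathcal G)$. By (2.4) and (2.5),

$$F\equiv s_y+\sum_k\theta_kw_k^{-D}c^{\alpha^{(k)}}+\Big(\epsilon-\sum_k\theta_kw_k^{-D}\Big)\pmod{x^N},$$

and the last constant is positive. □

PROOF OF THEOREM 2.2. Take $N$ and $\mathcal G$ from Lemma 2.5. Since $h(0)>0$ for all $h\in\mathcal G$, one can compute an integer $C$ such that every $h+Cx^{2N}$ is positive on $[-1,1]$. The description consists of (2.1) and the constraints $h+Cx^{2N}\ge0$, $h\in\mathcal G$. Modulo $I=(x^N)$, these constraints reduce to $1$ and to the elements of $\mathcal G$.

By Lemma 2.5(i), $f-\rho\in H_\delta$ implies $\rho<\gamma_\delta(f)$. This proves (a), the first half of (c), and the inequality $\rho_\infty\le\min\{p^*,\gamma(f)\}$.

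Conversely, let $\rho<\min\{p^*,\gamma(f)\}$. Then $f-\rho>0$ on $\mathbb K$, and $f-\rho-2\epsilon\in\operatorname{conv}\{e_k\}$ for some $\epsilon>0$. Lemma 2.5(ii) gives $f-\rho-\epsilon\in H+I$, and Lemma 2.3 gives $f-\rho\in H$. This proves (b).

Finally, suppose that $\gamma(f)>p^*$ and $f'>0$ on $[-1,1]$. Then $F:=f-p^*$ is positive on $(-1,1]$ and has a simple zero at $-1$. As above, $F-\epsilon-\sigma\in I$ for some $\epsilon>0$ and $\sigma\in H$. Define $a_k$ by (2.2), with $\phi=1-x^{2N}$.

For $k\ge2$, the polynomials $a_k/(1+x)$ are nondecreasing in $k$ on $\mathbb K$. They equal $F'(-1)>0$ at $-1$, and they are eventually positive at every other point of $\mathbb K$. By compactness, we can fix $k$ such that $\bar a:=a_k/(1+x)$ is positive on $\mathbb K$. It remains to show that $a_k\in H$. We adapt the "basic lemma" of Kuhlmann et al. (2005).

The polynomials

$$u_1:=\frac{1+x^{N+1}}{1+x},\qquad u_2:=\frac{1+x^{N+3}}{1+x}$$

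are coprime and positive on $\mathbb K$. Since $a_k\in\epsilon+I$, the polynomial $\bar a-\frac\epsilon2(u_1+u_2)$ is divisible by $x^N$. Bézout's identity therefore gives $q_1,q_2\in\frac\epsilon2+I$ with $q_1u_1+q_2u_2=\bar a$. For $\eta:=(q_2-q_1)/(u_1+u_2)$ we have

$$q_1+\eta u_2=q_2-\eta u_1=\frac{\bar a}{u_1+u_2}>0\quad\text{on }\mathbb K.$$

The function $\eta$ is $x^N$ times a continuous function, so it is a uniform limit on $\mathbb K$ of elements of $I$. For $\tilde\eta\in I$ close enough to $\eta$, both $q_1+\tilde\eta u_2$ and $q_2-\tilde\eta u_1$ are positive on $\mathbb K$ and lie in $\mathbb R+I$. By Lemma 2.3 they lie in $H$. Hence

$$a_k=(q_1+\tilde\eta u_2)(1+x^{N+1})+(q_2-\tilde\eta u_1)(1+x^{N+3})\in H.\qquad\square$$

**2.3. Limits, rates and decision problems.** Call $(r_k)_{k\ge1}$ *admissible* if it is a computable nondecreasing sequence of rationals with $r_k\le-1/2$. A problem with $p^*=-1$ *realizes* this sequence if

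$$\rho_\delta\le r_\delta\ \ (\delta\ge1),\qquad\rho_\infty=\min\{-1,\ \sup_kr_k\},\qquad\text{exactness}\iff\sup_kr_k>-1.\tag{2.7}$$

Apply Theorem 2.2 with $d=2$, $e_k=x-r_k$ and $R=\max\{2,\lceil-r_1\rceil\}$. Then $\gamma_\delta(x)=r_\delta$. So, from a program for an admissible sequence, one can compute an $N$-description over which the minimization of $x$ realizes it.

COROLLARY 2.6. *Consider the problems of minimizing $x$ over $N$-descriptions of $[-1,1]$.*

(a) *The finite values of $\rho_\infty$ are exactly the left-computable reals $\le-1$.*

(b) *For every computable nonincreasing sequence of positive rationals $\epsilon_\delta\to0$, some instance converges and has $p^*-\rho_\delta\ge\epsilon_\delta$ for all $\delta\ge1$.*

(c) *Exactness is $\Sigma_1^0$-complete, and no algorithm separates the exact instances from those with $\rho_\infty=p^*-1$. Convergence is $\Pi_2^0$-complete.*

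PROOF. (a) Each $\rho_\delta$ is the value of a rational LP, and $\rho_\delta$ is nondecreasing. So a finite limit is left-computable. Conversely, every left-computable real $\le-1$ is the supremum of an admissible sequence.

(b) Take $r_k=-1-\epsilon_k$.

(c) Exactness reads $\exists\delta:\rho_\delta\ge p^*$, and convergence reads $\forall j\,\exists\delta:\rho_\delta\ge p^*-1/j$. The inner conditions are decidable, so the two problems lie in $\Sigma^0_1$ and $\Pi^0_2$, respectively.

For hardness, we use that halting of a Turing machine is $\Sigma^0_1$-complete and that enumerating an infinite set is $\Pi^0_2$-complete (Soare 1987). Given a machine, first take

$$r_k=-\tfrac12\ \text{ if it halts within }k\text{ steps},\qquad r_k=-2\ \text{ otherwise}.\tag{2.8}$$

The instance is exact if the machine halts, and it has $\rho_\infty=-2$ otherwise. Next take

$$r_k=-1-\frac1{1+t_k},\tag{2.9}$$

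where $t_k$ is the number of distinct elements enumerated within $k$ steps. This instance converges if and only if $t_k\to\infty$. □

The input can also be placed in the objective, with the constraints fixed once and for all.

COROLLARY 2.7. *There is an $N$-description, with $N>5$ and containing $1+x\ge0$, for which the following holds. Among the objectives*

$$f_\ell:=x+\frac{x^3}{\ell}+\frac{x^5}{\ell^2},\qquad\ell=1,2,\dots,$$

*exactness is $\Sigma^0_1$-complete and convergence is $\Pi^0_2$-complete. No algorithm computes $\rho_\infty$ from $\ell$ to within $1/3$.*

PROOF. We have $f_\ell'>0$, so the minimum is $p_\ell^*=-1-\ell^{-1}-\ell^{-2}$. Let $(r_{\ell k})_k$ be the sequence (2.8) of the $i$th machine if $\ell=2i$, and its sequence (2.9) if $\ell=2i-1$. Apply Theorem 2.2, with $d=5$ and $R=4$, to an enumeration of the polynomials

$$e^{(\ell,k)}:=f_\ell-p_\ell^*-(1+r_{\ell k}).$$

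In each of them, and also in $1+x$, the coefficient of $x^5$ is the square of the coefficient of $x^3$. Suppose that $f_\ell$ minus a constant is a convex combination of these polynomials and $1+x$. By strict convexity of the square, only polynomials $e^{(\ell,k)}$ with the same $\ell$ have positive weight. In particular,

$$\gamma(f_\ell)=p_\ell^*+1+\sup_kr_{\ell k}.$$

Now add the constraint $1+x\ge0$. All earlier certificates remain valid, so it suffices to check that $f_\ell-\rho\in H$ still implies $\rho<\gamma(f_\ell)$. Steps 1 and 2 of Lemma 2.5 apply with $1+x$ treated as one more selector. They give

$$f_\ell-\rho\equiv\lambda(1+x)+\sigma\pmod{x^N},$$

where $0\le\lambda\le1$ and $\sigma\in H(\mathcal G)$ has total selector weight $1-\lambda$. The coefficient of $x^3$ excludes $\lambda=1$. Apply Lemma 2.5(i) to $(f_\ell-\rho-\lambda(1+x))/(1-\lambda)$. It follows that, for some $\epsilon>0$, the polynomial $f_\ell-\rho-\epsilon$ is a convex combination of the kind just considered, with weight $\lambda$ on $1+x$. So $\lambda=0$ and $\rho<\gamma(f_\ell)$.

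The claims now follow as in Corollary 2.6(c). For the last one, note that for even $\ell$ the gap $p_\ell^*-\rho_\infty$ is $0$ if the machine halts and $1$ otherwise. □

REMARK 2.8. (i) Adding the single constraint $1-x\ge0$ in Corollary 2.7 makes the hierarchy converge for every objective (Lasserre 2002, Proposition 2.2).

(ii) Corollary 2.6(b) cannot be improved to one convergent instance that is slower than all computable rates, because the errors of a rational instance themselves form a computable sequence.

(iii) By Corollary 2.6(c), no computable function of the data bounds the first exact order over all exact instances.

**3. Convex quadratic constraints.** The constraints of §2 have large degree. We now show that, in several variables, degree two suffices even under convexity. Let $\mathcal Q$ be the class of problems (1.1) with rational data such that

- $f$ is linear, and every $g_i$ is concave of degree at most two;
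- the nonnegativity of every variable is among the constraints;
- $\mathbb K$ is compact, some point satisfies all constraints strictly, and $p^*=-1$.

**3.1. SDP relaxations.** The first SDP relaxation is exact on $\mathcal Q$, by a standard argument. Let $L$ be a linear functional feasible for it, and put $\bar x:=(L(x_1),\dots,L(x_n))$. The matrix $(L(x_ix_j)-\bar x_i\bar x_j)$ is positive semidefinite, so concavity gives $g_i(\bar x)\ge L(g_i)\ge0$. Hence $L(f)=f(\bar x)\ge p^*$.

**3.2. LP relaxations.** The LP bounds, in contrast, behave just as in §2.

THEOREM 3.1. *From a program for an admissible sequence, one can compute a problem in $\mathcal Q$ that realizes it. Consequently, statements (a)–(c) of Corollary 2.6 hold for the class $\mathcal Q$.*

PROOF. Take $N$ and $\mathcal G$ from Lemma 2.5, with $d=2$ and $e_k=x-r_k$. We embed $\mathbb R[x]/(x^N)$ in an algebra generated by elements whose squares vanish. Squares of variables can then be subtracted from a constraint to make it concave, without changing its image in that algebra.

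*The algebra.* Let $\Gamma$ be the set of pairs $(S,\kappa)$ with $\emptyset\ne S\subseteq\{1,\dots,N-1\}$ and $\kappa\in\{0,1\}$. Let $B$ be the commutative algebra with basis $\{1\}\cup\Gamma$ and multiplication

$$(S,\kappa)(S',\kappa')=\begin{cases}(S\cup S',\max\{\kappa,\kappa'\})&\text{if }S\cap S'=\emptyset,\\0&\text{otherwise.}\end{cases}$$

In particular, $a^2=0$ for all $a\in\Gamma$.

The variables of our problem are $t$ and $z=(z_a)_{a\in\Gamma}$. Define $\pi:\mathbb R[z,t]\to B$ by $\pi(z_a)=a$ and $\pi(t)=0$. Its kernel $I$ is generated by $t$ and the polynomials $q_{ab}:=z_az_b-z_{ab}$, where $z_0:=0$. Indeed, these polynomials lie in the kernel, and modulo them every polynomial is congruent to an affine function of $z$.

For $1\le k<N$ put

$$\xi_k:=k!\sum_{|S|=k}\big(z_{(S,0)}-z_{(S,1)}\big).$$

The differences $\Delta_S:=(S,0)-(S,1)$ satisfy $\Delta_S\Delta_{S'}=\Delta_{S\cup S'}$ for disjoint sets, and $\Delta_S\Delta_{S'}=0$ otherwise. Hence $\pi(\xi_1)^k=\pi(\xi_k)\neq0$ for $k<N$, and $\pi(\xi_1)^N=0$. We may thus identify $x$ with $\pi(\xi_1)$ and regard $\mathbb R[x]/(x^N)$ as a subalgebra of $B$. For $h\in\mathcal G$, let $\hat h$ be the affine function obtained by replacing each $x^k$, $k\ge1$, with $\xi_k$. Then $\pi(\hat h)=h$.

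*The problem.* Put $M:=32N$. We minimize $f:=\xi_1-t$ subject to

$$t\ge0,\qquad1-t\ge0,\qquad z_a\ge0\quad(a\in\Gamma),\tag{3.1}$$

$$2t-t^2-M\|z\|^2\pm q\ge0\qquad\big(q\in\{q_{ab},\ tz_a\mid a,b\in\Gamma\}\big),\tag{3.2}$$

$$G:=t\xi_1+\tfrac12t(1-t)-M\|z\|^2\ge0,\tag{3.3}$$

$$\hat h+Ct\ge0\qquad(h\in\mathcal G).\tag{3.4}$$

Averaging the two signs in (3.2) gives

$$M\|z\|^2\le2t-t^2\le1.\tag{3.5}$$

So (3.1)–(3.3) define a compact set whose only point with $t=0$ is the origin. On this set $\|z\|\le\sqrt t$. Since $\hat h(0)>0$, one can compute an integer $C$ for which (3.4) holds strictly on the whole set. Fix such a $C$.

The polynomials in (3.2) are concave, because the quadratic part of $q$ is at most $t^2+\|z\|^2$ in absolute value. The polynomial $G$ is concave, because

$$t\xi_1-\tfrac12t^2\le\tfrac12\xi_1^2\le N\|z\|^2.$$

All constraints are strict when $t=1/2$ and the $z_a$ are small and positive.

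By (3.5), $|\xi_1|\le1/4$ on $\mathbb K$. Hence $F_0:=1+\xi_1-t/2$ is positive on $\mathbb K$. The identity

$$f+1=(1-t)F_0+G+M\|z\|^2\tag{3.6}$$

shows that $f\ge-1$ on $\mathbb K$. Equality holds at the feasible point $(z,t)=(0,1)$. So the problem belongs to $\mathcal Q$.

*Upper bounds on $\rho_\delta$.* Let $\tau:B\to\mathbb R$ be the linear form with $\tau(1)=0$ and $\tau(a)=1$ for $a\in\Gamma$. The $\Delta_S$ span an ideal of $B$ that contains $x$ and lies in $\ker\tau$. Therefore, for every univariate polynomial $p$ and every $a\in\Gamma$,

$$\tau(p(x))=0,\qquad\tau(p(x)\,a)=p(0).\tag{3.7}$$

Suppose that $f-\rho\in H_\delta$, and apply $\pi$ to a certificate. The constraint $t$ and the constraints (3.2) and (3.3) map to $0$, and $1-t$ maps to $1$. So $x-\rho$ is a nonnegative combination of terms $p(x)$ and $p(x)a$, where $a\in\Gamma$ and $p$ is a product of at most $\delta$ elements of $\mathcal G$.

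Here $p(0)>0$ and $\tau(x-\rho)=0$. By (3.7), the terms $p(x)a$ have zero weight. Thus $x-\rho\in H_\delta(\mathcal G)+(x^N)$, and Lemma 2.5(i) gives $\rho<r_\delta$. It follows that $\rho_\delta\le r_\delta$, and that exactness requires $\sup_kr_k>-1$.

*Existence of certificates.* We check the hypotheses of Lemma 2.3 for $I=\ker\pi$.

For (i), note that all monomials belong to $H$. Adding $t^2+M\|z\|^2$ to (3.2) therefore gives $2t\pm q\in H$. Hence, for every monomial $\mathfrak m$, the cone $H$ contains

$$2t\mathfrak m-tz_a\mathfrak m,\qquad t\mathfrak m-t^2\mathfrak m,\qquad2t\mathfrak m\pm q_{ab}\mathfrak m.$$

Starting from $1-t\in H$, the first two give by induction a constant $C_{\mathfrak m}$ with $C_{\mathfrak m}\pm t\mathfrak m\in H$. The third then gives $2C_{\mathfrak m}\pm q_{ab}\mathfrak m\in H$. The elements $t\mathfrak m$ and $q_{ab}\mathfrak m$ span $I$, so (i) holds.

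For (ii), the set $H\cap(\mathbb R+I)$ contains $t$, $1-t$, all $tz_a$, and the polynomials in (3.2) and (3.3). At a point where these are nonnegative, either $t>0$ and $z\ge0$, or $t=0$ and $z=0$. In both cases the point lies in $\mathbb K$. Condition (iii) holds with $\phi=1-t$.

Now let $\rho<\min\{-1,\sup_kr_k\}$. Then $f-\rho>0$ on $\mathbb K$, and $\pi(f-\rho)=x-\rho=e_k+2\epsilon$ for some $k$ and some $\epsilon>0$. Lemma 2.5(ii), lifted through (3.4), gives $f-\rho-\epsilon\in H+I$. By Lemma 2.3, $f-\rho\in H$. This establishes the value of $\rho_\infty$ in (2.7).

If $\sup_kr_k>-1$, the same argument applies to $F_0$, because $\pi(F_0)=1+x$. So $F_0\in H$, and (3.6) gives $f+1\in H$. Thus the problem realizes $(r_k)$. The proof of Corollary 2.6 used only this property and the rationality of the data. □

REMARK 3.2. By (3.5), the bounds $z_a\le1$ hold on $\mathbb K$. Listing them among the constraints restores convergence for every objective, by the representation theorem, although it changes neither $\mathbb K$ nor $p^*$.

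**4. Conclusion.** With both bounds on every variable, the LP relaxations converge. Once a bound is missing, their limit can be any left-computable real up to the optimum, their convergence obeys no computable rate, and neither convergence nor exactness can be decided. This happens on an interval and for convex quadratic constraints, in instances that the first SDP relaxation solves. So the gap in Example 3.4 of Lasserre (2002) admits no general effective description.

Our instances are very large, and they rely on exact relations among their coefficients. We do not know whether the limit is computable for generic data, or what the least degree is at which undecidability appears in one variable.
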